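# Sparse Distribution Estimation under Communication Constraints: The $\ell_2$ Risk at Every Sample Size and the Price of Unknown Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ clients holds one sample from an $s$-sparse distribution on $d$ symbols and may send $b$ bits. For $2^b\le s$, Chen, Kairouz and Özgür (2021a) obtained the dimension-free squared $\ell_2$ error $O(s/(n2^b))$ without interaction once $n\gtrsim s^4\log^2(d/s)/2^b$, using shared randomness and exhaustive search. We determine the minimax $\ell_2$ error up to universal constants for all $n,s,d,b$, and show that it is the same for non-interactive and blackboard protocols. The dimension-free regime starts at $n\asymp s^2\log^2(1+d/s)/2^b$. A single non-interactive scheme reaches this threshold with deterministic encoders, no knowledge of $s$, and decoding time polynomial in $n$ and $\log d$.

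Below the threshold, knowledge of $s$ matters. Over a wide range of sample sizes, the best non-interactive scheme that is not told $s$ loses a factor $\Theta((\log\log d)^2)$ against the minimax error. With two rounds the loss is constant.

## 1. Introduction

Suppose that a server must learn a discrete distribution $p$ from $b$-bit descriptions of $n$ independent samples. If $p$ lives on a known set of $s\ge 2^b$ symbols, the optimal squared $\ell_2$ error for large $n$ is of order $s/(n2^b)$ (Han et al., 2018a,b; Barnes et al., 2020). If the set is an unknown subset of a much larger alphabet $[d]$, the messages must also reveal where the support is.

Chen, Kairouz and Özgür (2021a), henceforth CKO, discovered that this extra task is eventually free: above a threshold $n^*(s,d,b)$, the known-support rate is achievable. Their non-interactive bounds on $n^*$ grow like $s^4$ or $d^2$, while their interactive bound grows like $s^2$, up to logarithms. They conjectured that the non-interactive threshold is $s^2\log(d/s)/2^b$, and asked whether shared randomness can be avoided. Their main theorem does not describe the error below the threshold.

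**Our contributions.** We improve that theorem in three ways.

1. *The whole $\ell_2$ error curve.* Theorem 1 gives the minimax error at every sample size, with a lower bound that allows arbitrary interaction. For small $b$, the error decays roughly like $n^{-1/2}$, then like $n^{-2}$, and finally like $n^{-1}$. The conjectured $s^2$ dependence of the threshold is correct, and the logarithm must be squared.
2. *One scheme at the optimal threshold.* Theorem 3 reaches the threshold in polynomial time without interaction, randomness, or knowledge of $s$. See Table 1.
3. *The price of unknown sparsity.* Theorem 4 determines the loss from competing with the minimax error for all $s$ at once. It is of order $(\log\log d)^2$ without interaction and constant with two rounds. So interaction helps with adaptation, although it does not improve the rate for any given $s$.

| Scheme | Sufficient $n$ | Decoding time | Rounds | Randomness |
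|---|---|---|---|---|
| CKO, grouping | $d^2\log^2 d/2^b$ | $O(n2^b)$ | 1 | shared |
| CKO, hashing | $s^4\log^2(d/s)/2^b$ | $O(n2^bd^s)$ | 1 | shared |
| CKO, group testing | $\tilde O(s^4\log^4 d/2^b)$ | $O(n2^b)+\mathrm{poly}(s,\log d)$ | 1 | shared |
| CKO, tree | $\tilde O(s^2\log^2 d/2^b)$ | $\tilde O(n2^b+s\log d)$ | $\log d$ | private |
| Theorem 3 | $s^2\log^2(1+d/s)/2^b$ | $O(n)+\mathrm{poly}(s,\log d)$ | 1 | none |

*Table 1. Schemes attaining the dimension-free rate when $2^b\le s$. Here $\tilde O$ hides factors of $\log s$ and $\log\log d$. If no bound on $s$ is supplied, the time in the last row is $\mathrm{poly}(n,\log d)$.*

**Notation and setup.** Write $k=2^b$ and $N=nk$. We assume $2\le s\le d$ and $2\le k\le d$; with more bits the clients can send their samples. Let $\mathcal P_{s,d}$ be the set of distributions on $[d]$ with $\|p\|_0\le s$. Client $i$ observes $X_i$, where $X_1,\dots,X_n$ are i.i.d. from $p$.

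In a *non-interactive* scheme, each message depends only on the client's sample and on private and shared coins. In a *sequential* scheme it may also depend on earlier messages. In a *blackboard* scheme the clients write single bits in public, in an adaptively chosen order, and each writes $b$ bits in total. For each class, put
$$r(n,s,d,b)=\inf_{\text{schemes}}\ \sup_{p\in\mathcal P_{s,d}}\mathbb E\|\hat p-p\|_2^2 .$$
Then $r_{\sf bb}\le r_{\sf seq}\le r_{\sf non\text{-}int}$. A *deterministic* scheme uses no coins. Logarithms are natural unless marked, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are universal, and running time counts arithmetic operations.

**Related works.** Besides CKO, the closest paper is Acharya et al. (2021). It gives a hashing scheme with a $\log(d/s)$ overhead and also asks for a private-coin scheme. It proves that non-interactive estimation to total variation distance $\beta$ needs $\Omega(s^2\log(d/s)/(\beta2^b))$ samples. That bound already forces a squared logarithm in the non-interactive $\ell_1$ threshold. Later work treats pointwise rates (Chen et al., 2021b) and general $\ell_q$ losses with several samples per client (Yuan et al., 2024). In other models, interaction is known to help with sparse mean estimation (Acharya et al., 2022) and with adaptation to an unknown variance (Cai and Wei, 2022).

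Several of our tools are borrowed. The localize-then-estimate template and the simulation of group tests by groups of clients are due to CKO, building on the grouping of Han et al. (2018a). Our designs are error-tolerant relatives of list-disjunct matrices (Indyk et al., 2010). The fast decoder adapts the splitting method of Cheraghchi and Nakos (2020) and Price and Scarlett (2020), including the subtree count of the former; Price et al. (2021) treat noisy tests. Our estimation stage combines the statistic of Acharya et al. (2021) with cumulative coherence (Tropp, 2004) and the block decomposition of Candès et al. (2006).

In the lower bounds, the first hard family is a product version of the one in Acharya et al. (2021). Reference distributions built from a random subset of the coordinates appear in the generalization bounds of Negrea et al. (2019).

**Organization.** Section 2 states the results. Section 3 reduces estimation to localization. Sections 4 and 5 give the non-interactive and two-round localization schemes, Section 6 gives the lower bounds, and Section 7 lists open problems. The lemmas are proved in the appendices.

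## 2. Main Results

For real $m>0$, define
$$\lambda(m)=\frac{\log(1+d/m)}{\log(1+k/m)},\qquad F(m)=\frac{m}{n\min(m,k)}+\frac{m\lambda(m)^2}{n^2}.$$
The first term of $F$ is the known-support rate. The second is the cost of missing $m$ symbols of mass $\lambda(m)/n$. Let $s_n$ be the unique positive solution of $s_n\lambda(s_n)=n$, and set
$$\psi(s)=\min\{F(s),\,1/s_n,\,1\}.$$

**Theorem 1.**

1. *For all $n,s,d,b$,*
$$r_{\sf non\text{-}int}\asymp r_{\sf seq}\asymp r_{\sf bb}\asymp\psi(s).$$
2. *A deterministic non-interactive scheme attains this rate. Its decoding time is $\mathrm{poly}(n,d)$ in general, and $O(n)+\mathrm{poly}(s,\log d)$ if $k\le\min(s,s_n)$.*

To read the formula, let $k\le s$ and put
$$\Lambda=\log(1+d/s),\qquad L=\log\big(e+d/\sqrt N\big).$$
Then
$$\psi(s)\asymp\begin{cases}\sqrt{L/N}, & k^2\log(1+d/k)\le N\le s^2\Lambda,\\ s^3\Lambda^2/N^2, & s^2\Lambda\le N\le s^2\Lambda^2,\\ s/N, & N\ge s^2\Lambda^2.\end{cases}$$
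Since $\psi(s)\asymp F(s)$ for $s\le s_n$ (Lemma 5), the theorem also identifies the threshold.

**Corollary 2 (Threshold).** *Let $n^*(s,d,b)=\min(s,k)\lambda(s)^2$. For $n\ge s\lambda(s)$, all three minimax errors are of order*
$$\frac{s}{n\min(s,k)}\Big(1+\frac{n^*(s,d,b)}{n}\Big).$$
*Here $n^*\asymp s^2\Lambda^2/k$ if $k\le s$, and $n^*=s\Lambda^2/\log^2(1+k/s)$ if $k\ge s$.*

Above the threshold, the sparsity need not be known.

**Theorem 3.** *There is a universal constant $C$ for which the following hold.*

1. *For all $n,d,b$ there is one deterministic non-interactive scheme such that, for every $s$ with $n\ge Cn^*(s,d,b)$ and every $p\in\mathcal P_{s,d}$,*
$$\mathbb E\|\hat p-p\|_2^2\lesssim\frac{s}{n\min(s,k)},\qquad \mathbb E\|\hat p-p\|_1\lesssim\frac{s}{\sqrt{n\min(s,k)}}.\tag{1}$$
2. *For every $s_{\max}\le d$, including $s_{\max}=d$, there is one such scheme that satisfies (1) for every $s\le s_{\max}$ with*
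$$n\ge C\,\frac{s^2\log^2(1+d/s)}{\min(s,k)}$$
*and has decoding time $O(n)+\mathrm{poly}(\min(s_{\max},n),\log d)$.*

The encoders come from the probabilistic method. They are fixed once and then work for every $p$.

We next require a single scheme to compete with $\psi(s)$ for every $s$, including those for which $n<n^*$. Define the price of adaptation
$$\rho=\inf_{\text{schemes}}\ \max_{2\le s\le d}\ \sup_{p\in\mathcal P_{s,d}}\frac{\mathbb E\|\hat p-p\|_2^2}{\psi(s)}.$$
In a *two-round* scheme, one group of clients reports, the server makes a broadcast, and the remaining clients report. Shared randomness is allowed in both classes below.

**Theorem 4.** *If $kL^2\le n\le d^2/k$, then*
$$\rho_{\sf non\text{-}int}\asymp\log^2(1+L),\qquad \rho_{\sf two\text{-}round}\asymp1.$$

For example, if $k\log^2(e+d)\le n\le d^{3/2}/k$, then $\rho_{\sf non\text{-}int}\asymp(\log\log d)^2$ as $d\to\infty$.

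## 3. Two-stage Decoding without Shared Randomness

We begin with elementary properties of the rate.

**Lemma 5.**

(a) *We have $\lambda(m)\ge1$, and $\lambda(m)\le\lambda(cm)\le c\lambda(m)$ for $c\ge1$.*

(b) *We have $\lambda(m)\ge(m/k)\log(1+d/m)$, and the reverse inequality holds up to a factor $2$ if $k\le2m$. For $m\le d$, we have $\min(m,k)\lambda(m)\ge m\log2$.*

(c) *If $s\le s_n$, then $\psi(s)\asymp F(s)$. If $s>s_n$, then $\psi(s)=\min(1,1/s_n)$ and $F(s_n)\asymp1/s_n$.*

(d) *Changing $n$, $d$ or $k$ by a constant factor changes $\lambda$, $s_n$, $\psi$ and $n^*$ by constant factors.*

**Conventions for the upper bounds.** By (d), we may round $d$ up to a power of two. We may also let a scheme use at most $C_0n$ clients, since we can then run it with $\lfloor n/C_0\rfloor$ in place of $n$. If $n<C_0$, the estimate $\hat p=0$ suffices. For $x\ge1$, let $\langle x\rangle$ be the smaller of $d$ and the least power of two that is at least $x$.

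One group of clients produces a list $\hat S\subseteq[d]$. A disjoint group is used to estimate $p$ on that list. The second group does not know $\hat S$, so its fixed encoders must work for all small lists. Write
$$\Delta(S)=\sum_{j\notin S}p_j^2 .$$

**Lemma 6.** *For each integer $\ell\ge1$ there are deterministic non-interactive encoders for $O(n+\ell\lambda(\ell))$ clients with the following property. Given any $S$ with $|S|\le\ell$, the server computes an estimate $\hat p$ supported on $S$ such that, for every distribution $p$,*
$$\mathbb E\|\hat p-p\|_2^2\lesssim\frac1n+\frac{|S|}{nk}+\Delta(S)+\frac{\mathbf 1\{\|p\|_0>\ell\}}{\ell}.\tag{2}$$
*The decoding time is $\mathrm{poly}(n,d)$, and it is $O(n)+\mathrm{poly}(\ell,\log d)$ if $k\le\ell$.*

The construction is in Appendix A. We always apply (2) conditionally on $\hat S$. Localization therefore only needs to produce a short list with small $\mathbb E\Delta(\hat S)$. It may miss some symbols near its resolution, and this is what avoids a union bound over the support.

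## 4. Non-interactive Localization Schemes

### 4.1 Localization scheme A: majority over repeated hashes

The parameters are a power of two $M\le d$, called the capacity, and an integer $T\ge1$.

**Encoding.** A *row* is given by a function $h:[d]\to[B]$, where $B\ge k$ is a power of two. Its $B$ *cells* are split into $2B/k$ groups of $k/2$ cells, and $T$ fresh clients are assigned to each group. A client sends the position of $h(X_i)$ in its group, or $0$ if $h(X_i)$ is outside the group.

A cell is *positive* if some client names it, and *negative* otherwise. Two facts are immediate:

- A row has at most $\|p\|_0$ positive cells.
- The cell $h(j)$ is negative with probability at most $e^{-Tp_j}$, independently across rows.

Scheme A uses $R$ rows $h_1,\dots,h_R$, with
$$B=\max(k,2^{12}M),\qquad R=8\Big\lceil1+\frac{\log(d/M)}{\log(B/M)}\Big\rceil .$$
For $A\subseteq[d]$, let $\Gamma(A)=\{(r,h_r(j)):r\in[R],\ j\in A\}$ be its set of cells.

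**Lemma 7.** *The rows can be chosen so that $|\Gamma(A)|\ge\frac34R|A|$ whenever $|A|\le5M$.*

**Decoding.** If more than $MR$ cells are positive, the server declares an *overflow* and returns $\hat S=\emptyset$. Otherwise it returns the symbols that *pass*, meaning that at least half of their cells are positive.

### 4.2 Localization scheme B: adding a prefix tree

Scheme A examines all $d$ symbols. When $k\le M<d$, a constant-factor increase in the number of clients avoids this. Put
$$u=\log_2(d/M),\quad \gamma=\lceil\log_2(u+1)\rceil,\quad H=\lceil u/\gamma\rceil,\quad R'=2\gamma+4 .$$
Then $H<2^\gamma$ and $HR'\le12u$.

View symbols as binary strings. For $0\le t\le H$, the nodes at level $t$ are the prefixes of length $\min(\log_2M+t\gamma,\log_2d)$. They form a forest with $M$ roots and at most $2^\gamma$ children per node.

**Encoding.** Keep the rows of Scheme A. For each level $t\ge1$, add $R'$ rows with $B=2^{12}M$ cells, whose hash functions depend only on the level-$t$ prefix.

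**Decoding.** Declare an overflow and return $\emptyset$ if Scheme A overflows or if some level has more than $MR'$ positive cells. Otherwise, call every root *alive*. Any other node is alive if its parent is alive and at least half of its own $R'$ cells are positive. Return the alive leaves that pass the test of Scheme A.

**Lemma 8.** *The added rows can be chosen so that fewer than $4MH$ non-root nodes are alive whenever there is no overflow.*

Let $\mathsf{Loc}(M,T)$ denote Scheme B if $k\le M<d$, and Scheme A otherwise. Define the effective support size
$$\nu_T(p)=\sum_x\min(1,Tp_x).$$

**Lemma 9.** *The scheme $\mathsf{Loc}(M,T)$ uses $O(T\lambda(M))$ clients. For every distribution $p$:*

(i) *$|\hat S|\le4\min(M,\|p\|_0)$ almost surely.*

(ii) *$\mathbb P(j\notin\hat S,\text{ no overflow})\le8e^{-Tp_j}$ for every $j$.*

(iii) *There is no overflow if $\|p\|_0\le M$. If $\nu_T(p)\le M/6$, an overflow has probability at most $2^{-M}$. If also $k\le M$, its probability is at most $2^{-M}/\log_2(2d/M)$.*

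*If $k\le M$, decoding takes one pass over the messages and $\mathrm{poly}(M,\log d)$ further time.*

Since $x^2e^{-x}\le\min(1,x)$ for $x\ge0$, part (ii) gives, for $p\in\mathcal P_{s,d}$,
$$\mathbb E[\Delta(\hat S);\text{ no overflow}]\le8\min(s/T^2,\,1/T).\tag{3}$$

We call $\mathsf{Loc}(\langle6T\rangle,T)$ the *coarse scheme* with parameter $T$. For every $s$ it satisfies
$$\mathbb E\Delta(\hat S)\le9\min(s/T^2,\,1/T).\tag{4}$$
Indeed, let $M=\langle6T\rangle$. If $s\le M$, there is no overflow. Otherwise $M<d$, so $s>M\ge6T\ge6\nu_T(p)$. An overflow then has probability at most $2^{-M}\le1/T$, and $\Delta\le1$ always.

**Proof of the upper bound in Theorem 1.** If $s_n<1$, output $\hat p=0$.

If $s\le s_n$, take $M=\langle s\rangle$, $T=\lceil n/\lambda(s)\rceil$ and $\ell=4M$. Since $s\lambda(s)\le n$, both stages use $O(n)$ clients. There is no overflow, so (2) and (3) bound the error by $O(F(s))$.

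If $1\le s_n<s$, use the coarse scheme with $T=\lceil s_n\rceil$, and take $\ell=4\langle6T\rangle\asymp s_n$. Again $O(n)$ clients suffice. By (2) and (4), the error is $O(F(s_n)+1/s_n)=O(1/s_n)$.

In both cases, $k\le\min(s,s_n)$ implies $k\le M\le\ell$, which gives the fast decoder. The rescaling in Section 3 may violate $k\le s_n$ by a constant factor. If so, discard a constant number of bits, or output $0$ when $s_n<2$. By Lemma 5(d), the rate is unchanged. ∎

**Proof of Theorem 3.** Suppose that $2\le m\le d$ and $n^*(m,d,b)\le4n$. Use $M=\langle m\rangle$, $T=\lceil n/\lambda(m)\rceil$ and $\ell=4M$. Lemma 5(b) gives $m\lambda(m)\lesssim n$, so $O(n)$ clients suffice.

For every $s\le m$ and $p\in\mathcal P_{s,d}$, there is no overflow, $|\hat S|\le4s$, and
$$\mathbb E\Delta(\hat S)\le\frac{8s\lambda(m)^2}{n^2}\le\frac{32s}{n\min(m,k)}\le\frac{32s}{n\min(s,k)}.$$
Now (2) gives the $\ell_2$ bound in (1). The $\ell_1$ bound follows from Cauchy–Schwarz, since $\hat p-p$ has at most $5s$ nonzero entries.

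For part 1, take the largest integer $m\in[2,d]$ with $n^*(m,d,b)\le n$. If there is none, the claim is vacuous.

For part 2, take the largest integer $m\in[2,s_{\max}]$ with $m^2\log^2(1+d/m)\le n\min(m,k)$. Then $m\lesssim n$. Use only $k'=\min(k,\langle m\rangle)$ message values. Lemma 5(b) gives $n^*(m,d,\log_2k')\le4n$, and $\min(s,k')=\min(s,k)$ for all $s\le m$. Hence (1) holds. The fast decoders apply because $k'\le M$. ∎

### 4.3 Localization scheme C: all scales in parallel

We turn to Theorem 4. Put
$$m_-=\sqrt N/L,\qquad m_+=\sqrt{N/L}.$$
The hypothesis says that $m_-\ge k$ and $\sqrt N\le d$. After the rescaling in Section 3, we still have $m_-\gtrsim k$ and $\sqrt N\le d$, and the upper bounds use nothing more.

For $m_-\lesssim m\lesssim m_+$, we have $d/\sqrt N\lesssim d/m\lesssim Ld/\sqrt N$. Hence
$$\log(1+d/m)\asymp L,\qquad\lambda(m)\asymp mL/k,\qquad s_n\asymp m_+ .\tag{5}$$
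For $s\le m_-$, we also have $s\lambda(s)^2/n^2\le s\lambda(m_-)^2/n^2\asymp s/N$. It follows that
$$\psi(s)\asymp\begin{cases}\dfrac1n+\dfrac{s\max(s,m_-)^2L^2}{N^2},& s\lesssim m_+,\\[2mm] 1/m_+,& s\gtrsim m_+.\end{cases}\tag{6}$$
The first expression is at least $1/n+s/N$.

Let $M_\pm=\langle\max(k,m_\pm)\rangle\asymp m_\pm$. Let $\mathcal M$ be the set of powers of two in $[M_-,M_+]$, and let $J=|\mathcal M|$. Then $2^J\asymp\sqrt L$, so $J\lesssim\log(1+L)$.

**Encoding.** On disjoint groups of clients, run $\mathsf{Loc}(M,\lceil N/(JML)\rceil)$ for each $M\in\mathcal M$. Also run the coarse scheme with $T=M_+$ and the estimation stage with $\ell=40M_+$. By (5), the number of clients is $O(n+\sum_{M}ML/k)=O(n)$.

**Decoding.** Let $\hat S$ be the union of all the lists. Then $|\hat S|\le\min\{\ell,\,4(J+1)s\}$.

If $s>M_+$, then (2) and (4) bound the error by a constant times
$$\frac1n+\frac{m_+}N+\frac1{m_+}\lesssim\psi(s).\tag{7}$$
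If $s\le M_+$, consider the least $M\in\mathcal M$ with $M\ge s$. This scale does not overflow, and $M\lesssim\max(s,m_-)$. By (3) and (6), $\mathbb E\Delta(\hat S)\lesssim J^2\psi(s)$. The other terms of (2) are $O(J\psi(s))$. This proves $\rho_{\sf non\text{-}int}\lesssim\log^2(1+L)$.

## 5. Interactive Localization Scheme: Choosing the Scale First

Scheme C divides its clients among $J$ scales. Localization at one scale takes about $L$ rows, but testing whether the scale is suitable takes only $O(J)$ rows. Since $J^2\lesssim L$, we can afford to test them all. Put $T_M=\lceil N/(ML)\rceil\asymp N/(ML)$.

**Encoding.** In the first round, run $2J$ rows for each $M\in\mathcal M$. Each row has $4M$ cells, $T_M$ clients per group, and an independent, uniformly random shared hash function. This takes $O(J^2n/L)=O(n)$ clients.

The server *accepts* $M$ if each of its rows has at most $M$ positive cells. It broadcasts the least accepted scale $\hat M$, or $\hat M=M_+$ if none is accepted.

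In the second round, disjoint groups run $\mathsf{Loc}(\langle128\hat M\rangle,T_{\hat M})$, the coarse scheme with $T=M_+$, and the estimation stage with $\ell=544M_+$. By (5), this also takes $O(n)$ clients.

**Decoding.** Let $\hat S$ be the union of the two lists. Then $|\hat S|\le\min(\ell,8s)$.

**Lemma 10.** *If $\nu_{T_M}(p)>16M$, then $M$ is accepted with probability at most $16^{-J}$.*

For $s>M_+$, the bound (7) still holds. Let $s\le M_+$. Every scale $M\ge s$ is accepted, so $\hat M$ is an accepted scale and $\hat M\lesssim\max(s,m_-)$.

Let $\mathcal E$ be the event that $\mathsf{Loc}(\langle128\hat M\rangle,T_{\hat M})$ overflows. By Lemma 10, we have $\nu_{T_{\hat M}}(p)\le16\hat M$ except with probability $J16^{-J}\lesssim1/L$. Suppose this inequality holds. If the capacity $\langle128\hat M\rangle$ equals $d$, there is no overflow. Otherwise the capacity is at least $6\nu_{T_{\hat M}}(p)$, and Lemma 9(iii) bounds the overflow probability by $O(1/L)$. Thus $\mathbb P(\mathcal E)\lesssim1/L$.

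The coarse list is independent of $\mathcal E$. Apply (3) off $\mathcal E$ and (4) on $\mathcal E$ to get
$$\mathbb E\Delta(\hat S)\lesssim\frac{s\max(s,m_-)^2L^2}{N^2}+\frac1L\cdot\frac{s}{m_+^2}\lesssim\psi(s),$$
where we used $Lm_+^2=N$. Now (2) gives $\rho_{\sf two\text{-}round}\lesssim1$. The reverse inequality follows from the lower bound in Theorem 1.

## 6. Lower Bounds

All our priors have the same form. Take $m$ disjoint blocks of $D\ge2$ symbols. Choose $Z_j$ uniformly from block $j$, independently over $j$, and set
$$p=p_0+\alpha\sum_{j=1}^m\delta_{Z_j},\tag{8}$$
where $p_0$ is a nonnegative vector of total mass $1-m\alpha$. Since we bound Bayes risks, we may fix all the coins of a scheme and average over them afterwards.

**Lemma 11.** *Let $O$ be a random variable that determines $p_0$ and $\hat p$. If $\sum_jI(Z_j;O)\le\frac13m\log D$, then $\mathbb E\|\hat p-p\|_2^2\ge m\alpha^2/20$.*

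### 6.1 Known sparsity: blackboard protocols

Interaction can make the coordinates of $Z$ dependent given the board. We handle this by predicting the transcript from a random half of the coordinates. The protocol does not know which half was chosen, so it cannot adapt to that choice.

**Lemma 12.** *Fix $p_0$, and let $Y$ be the transcript of a deterministic blackboard protocol under (8).*

(a) *We have $\sum_jI(Z_j;Y)\le6nm\alpha\log(1+k/m)$.*

(b) *If $p_0(x)\ge1/(4m)$ throughout the blocks, then $\sum_jI(Z_j;Y)\le8nm\alpha^2\min(m,k)$.*

**Proof of the lower bound in Theorem 1.** Let $\sigma=\min(s,s_n)$ and $m=\max(1,\lfloor\sigma/2\rfloor)$. Then $2m\le s$ and $m\ge\sigma/4$.

First take
$$D=\lfloor d/m\rfloor,\qquad\alpha=\min\Big\{\frac1m,\frac{\lambda(m)}{36n}\Big\},\qquad p_0=(1-m\alpha)\delta_1 .$$
The support has size at most $m+1\le s$. Since $1+d/m\le D^2$, Lemmas 12(a) and 11 give an error of at least $m\alpha^2/20$. If $s_n<1$, then $m=1$ and $\lambda(1)>n$, so this is a positive constant and we are done. Otherwise $m\lambda(m)\le n$, and the error is $\gtrsim m\lambda(m)^2/n^2$.

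In the latter case, also take $D=2$ and $\alpha=1/(6\sqrt{n\min(m,k)})$, with $p_0$ constant on the $2m$ block symbols and zero elsewhere. Lemma 5(b) gives $m^2\log2\le n\min(m,k)$. Hence $m\alpha\le1/2$, and $p_0\ge1/(4m)$ on the blocks. Since $8/36<(\log2)/3$, Lemmas 12(b) and 11 give an error $\gtrsim m/(n\min(m,k))$.

Together, these bounds give $r_{\sf bb}\gtrsim F(m)\gtrsim F(\sigma)\ge\psi(s)$. ∎

### 6.2 Unknown sparsity: non-interactive protocols

We now hide the $m$ light symbols among $m$ random heavy ones. A message value is then most informative when its preimage has density about $1/m$. A much smaller preimage rarely contains a light symbol, and a much larger one usually contains a heavy symbol. A non-interactive client must choose these densities without knowing $m$.

Let $d'$ be the largest power of two that is at most $d$, and let $m\le d'/2$ be a power of two. Partition $[d']$ into $m$ blocks of size $D=d'/m$. In (8), take
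$$p_0=\frac{1-m\alpha}{m}\sum_{j=1}^m\delta_{U_j},$$
where the $U_j$ are i.i.d. uniform on $[d']$ and independent of $Z$. Then $p\in\mathcal P_{2m,d}$.

**Lemma 13.** *Suppose that $m\alpha\le1/2$. For deterministic non-interactive encoders, let $A_{iy}\subseteq[d']$ be the set on which client $i$ sends $y$. Put $f(\theta)=\min(\sqrt\theta,1/\theta)$, with $f(0)=0$. Then*
$$I(Z;Y^n\mid U)\le\alpha\Phi_m+4Nm\alpha^2,\qquad\text{where }\ \Phi_m=\sum_{i,y}f\big(m|A_{iy}|/d'\big).$$

**Proof of the non-interactive lower bound in Theorem 4.** If $L<16$, Theorem 1 suffices. Otherwise, consider the powers of two $m\in[m_-,L^{1/4}m_-]$. Their number $J'$ satisfies $J'\asymp\log L$ and $J'\le1+\log_2L^{1/4}\le L^{1/4}$. At scale $m$, use
$$\alpha=\frac{J'mL}{48N}.$$
We have $m^2L/N\le L^{-1/2}$, so $m\alpha\le1/2$. Also $D\ge L^{3/4}d/(2\sqrt N)\ge4d/\sqrt N$, so $\log D\ge L$.

Fix the coins. For every $\theta\ge0$, two geometric series give
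$$\sum_{t\in\mathbb Z}f(2^t\theta)\le\frac1{1-2^{-1/2}}+2<6 .$$
Hence $\sum_m\Phi_m\le6N$, and at least half of the scales satisfy $\Phi_m\le12N/J'$. At each such scale, independence of the $Z_j$ and Lemma 13 give
$$\sum_jI(Z_j;Y^n,U)\le I(Z;Y^n\mid U)\le mL\Big(\frac14+\frac{J'^2}{576\sqrt L}\Big)\le\frac13m\log D .$$
By Lemma 11 and (6), the Bayes risk at that scale is at least
$$\frac{m\alpha^2}{20}\asymp\frac{J'^2m^3L^2}{N^2}\gtrsim J'^2\psi(2m).$$

So for every value of the coins, the ratio of the Bayes risk to $\psi(2m)$, averaged over the scales, is $\gtrsim J'^2$. Averaging over the coins gives $\rho_{\sf non\text{-}int}\gtrsim\log^2L$. ∎

## 7. Concluding Remarks and Open Problems

When the sparsity is known, neither interaction nor randomness changes the order of the minimax $\ell_2$ error at any sample size. When it is unknown, the dimension-free rate is still available at the optimal threshold. In the range of Theorem 4, adapting to the whole curve at constant cost requires a second round.

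Three questions remain.

- Our encoders are not explicit. In Theorems 1 and 3, one random draw of polynomial hash functions works for all $p$ with probability at least $0.99$, but we do not know how to certify a draw efficiently.
- The fast decoder uses only about $\log_2s$ bits per client. To exploit further bits at the optimal rate, we spend time polynomial in $d$.
- Theorem 4 does not determine the price of adaptation when $n<2^bL^2$.

## Appendix A. Estimation stage: fixed hash functions

This appendix proves Lemma 6. We may assume $\ell\le d$, since a larger $\ell$ can be replaced by $d$. Here and below, a $t$-wise independent uniform hash function is a random polynomial of degree less than $t$ over a binary field of size $O(d)$, with its output truncated.

Let $n_0=\lceil256\,\ell\lambda(\ell)\rceil$. For functions $g_1,\dots,g_{n_0}:[d]\to[k]$, define
$$G_{jx}=\frac1{n_0}\sum_{t=1}^{n_0}\frac{k\mathbf 1\{g_t(j)=g_t(x)\}-1}{k-1}.$$
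The matrix $G$ is symmetric with unit diagonal. We claim that the functions can be chosen so that
$$\sum_{j\in A}|G_{jx}|\le\frac12\qquad\text{whenever }|A|\le\ell\text{ and }x\notin A.\tag{9}$$

Draw the $g_t$ independently, each $(\ell+1)$-wise independent and uniform. It suffices to treat sets of size $a=\min(\ell,d-1)$. Fix $x$, $A$ and signs $\varepsilon\in\{\pm1\}^A$, and condition on all the values $g_t(x)$. Then $n_0\sum_{j\in A}\varepsilon_jG_{jx}$ is a sum of independent centered variables, bounded by $1$ in absolute value, with total variance at most $\varsigma^2=2n_0\ell/k$.

By Bennett's inequality, such a sum exceeds $z$ with probability at most $\exp(-\frac z2\log(1+z/\varsigma^2))$. For $z=n_0/2$, this is at most
$$\exp\Big(-\frac{n_0}{16}\log(1+k/\ell)\Big)\le(1+d/\ell)^{-16\ell}.$$
The number of triples $(x,A,\varepsilon)$ is
$$(a+1)\binom d{a+1}2^a\le(4ed/\ell)^{2\ell}\le(1+d/\ell)^{8\ell}.$$
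So (9) fails with probability at most $2^{-8}$. Fix functions that satisfy it.

**Encoding.** Assign each function to $\lceil n/n_0\rceil$ clients, using $n'\in[n,n+n_0]$ clients in all. Client $i$, with function $g_{t(i)}$, sends $Y_i=g_{t(i)}(X_i)$.

**Decoding.** For $j\in S$, compute
$$v_j=\frac1{n'}\sum_i\frac{k\mathbf 1\{Y_i=g_{t(i)}(j)\}-1}{k-1}.$$
Set $\hat p_S=G_{SS}^{-1}v$ and $\hat p_{S^c}=0$. We have $n_0=O(\ell^2\log d)$. When $k\le\ell$, one pass tallies the pairs $(t(i),Y_i)$, and the rest takes $\mathrm{poly}(\ell,\log d)$ time.

**Bounds on the estimation error.** A matrix whose absolute row and column sums are at most $1/2$ has operator norm at most $1/2$. Thus (9) gives $\|G_{SS}^{-1}\|\le2$. It also gives $\|G_{SA}\|\le1/2$ for every $A\subseteq S^c$ with $|A|\le\ell$. Since $\mathbb Ev=(Gp)_S$,
$$\hat p_S-p_S=G_{SS}^{-1}\big[(v-\mathbb Ev)+G_{SS^c}\,p_{S^c}\big].$$

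For the random term,
$$\operatorname{Var}(v_j)\le\frac4{n'^2}\sum_i\mathbb P\big(Y_i=g_{t(i)}(j)\big)\le\frac4n\Big(\frac1k+|(Gp)_j|\Big).$$
By (9), $\sum_{j\in S}|(Gp)_j|\le\sum_xp_x\sum_{j\in S}|G_{jx}|\le3/2$. Hence
$$\mathbb E\|v-\mathbb Ev\|_2^2\le\frac{4|S|}{nk}+\frac6n .$$

For the other term, sort $S^c$ by decreasing mass and split it into consecutive sets $A_1,A_2,\dots$ of size $\ell$, the last possibly smaller. Then $\|p_{A_{r+1}}\|_2\le\|p_{A_r}\|_1/\sqrt\ell$, so
$$\|G_{SS^c}\,p_{S^c}\|_2\le\frac12\sum_r\|p_{A_r}\|_2\le\frac12\Big(\sqrt{\Delta(S)}+\frac{\|p_{S^c}\|_1}{\sqrt\ell}\Big).$$
The quantity $\|p_{S^c}\|_1^2/\ell$ is always at most $1/\ell$, and it is at most $\Delta(S)$ if $\|p\|_0\le\ell$. Adding the error $\Delta(S)$ outside $S$ proves (2). ∎

## Appendix B. Remaining Proofs

We use two standard bounds. If $W$ is a sum of independent Bernoulli variables with mean $\mu\le t$, then
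$$\mathbb P(W\ge t)\le(e\mu/t)^t.\tag{10}$$
If $W\sim\mathrm{Bin}(m,q)$ with $q>0$, then
$$\mathbb E\frac1{W+1}\le\frac1{(m+1)q}.\tag{11}$$

We also write $\phi(x,y)=x\log(x/y)-x+y$, with $\phi(0,y)=y$. This function is homogeneous of degree one and satisfies $\phi(x,y)\le(x-y)^2/y$. By the log-sum inequality, $\phi(c+x,c+y)\le\phi(x,y)$ for $c\ge0$.

### Proof of Lemma 5

(a) Since $k\le d$, we have $\lambda\ge1$. The function $\kappa(x)=x/((1+x)\log(1+x))$ is decreasing and takes values in $(0,1)$. The derivative of $\log\lambda(m)$ with respect to $\log m$ is $\kappa(k/m)-\kappa(d/m)$, which lies in $[0,1]$.

(b) Use $\log(1+x)\le x$ for $x\ge0$, and $\log(1+x)\ge x/2$ for $0\le x\le2$. The last assertion follows from the first when $m\ge k$, and from $\lambda\ge1$ otherwise.

(c) For $m\le\min(d,s_n)$, part (b) bounds the first term of $F(m)$ by $\lambda(m)/(n\log2)\le1/(s_n\log2)$. The second term of $F$ is increasing and equals $1/s_n$ at $m=s_n$. Both assertions follow.

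(d) For $c\ge1$, we have $\log(1+x)\le\log(1+cx)\le c\log(1+x)$. This handles $\lambda$, $F$ and $n^*$. By (a), $m\lambda(m)$ grows at least linearly, which handles $s_n$ and hence $\psi$. ∎

### Proof of Lemma 7

Draw the rows independently, each $5M$-wise independent and uniform. Fix $A$ of size $a\le5M$, and reveal its $aR$ cells one at a time. Each repeats an earlier cell with conditional probability at most $a/B$. The probability of at least $aR/4$ repeats is therefore at most
$$\binom{aR}{aR/4}(a/B)^{aR/4}\le(4ea/B)^{aR/4}.$$

A union bound over the sets of size $a$ gives $[(ed/a)(4ea/B)^{R/4}]^a$. The bracket increases with $a$, and $20e\le\sqrt{B/M}$. So the bracket is at most
$$\frac dM\Big(\frac{20eM}B\Big)^{R/4}\le\frac dM\Big(\frac MB\Big)^{R/8}\le\frac MB\le2^{-12}.$$
Summing over $a\ge1$, the draw fails with probability at most $2^{-11}$. ∎

### Proof of Lemma 8

Let $a=4MH$. Draw the added rows independently, each $a$-wise independent and uniform on the nodes of its level.

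Adding positive cells can only add alive nodes. It therefore suffices to consider patterns with exactly $MR'$ positive cells at each level. The number of such patterns is at most
$$\binom{BR'}{MR'}^H\le2^{14MR'H}=2^{3.5R'a}.$$

Fix a pattern. The number of positive cells of a given node is a sum of independent Bernoulli variables with mean $2^{-12}R'$. By (10), it reaches $R'/2$ with probability at most $(2e\cdot2^{-12})^{R'/2}\le2^{-4.5R'}$. These events are independent for any $a$ distinct non-root nodes.

Suppose that at least $a$ non-root nodes are alive. The first $a$ of them in breadth-first order form, together with the roots, a set closed under taking parents. Such a set is described by listing, in breadth-first order, which children of each of its $M+a$ nodes it contains. The number of such sets is thus at most
$$\binom{(M+a)2^\gamma}{a}\le2^{(\gamma+3)a}.$$

A union bound over patterns and sets gives failure probability at most $2^{a(\gamma+3-R')}=2^{-a(\gamma+1)}\le2^{-8}$. ∎

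### Proof of Lemma 9

*Number of clients.* Each row uses $2TB/k$ clients. If $B=2^{12}M$, there are $O(\log(1+d/M))$ rows in all, and Lemma 5(b) gives the claim. If $B=k>2^{12}M$, only Scheme A is used, and $R\lesssim\lambda(M)$.

(i) We may assume that there is no overflow. Let $z$ be the number of positive cells of Scheme A, so that $z\le R\min(M,\|p\|_0)$. If $A$ is a set of at most $5M$ passing symbols, then
$$\tfrac34R|A|\le|\Gamma(A)|\le z+\tfrac12R|A|.$$
Thus $|A|\le4z/R$. Since $\lfloor4z/R\rfloor+1\le5M$, at most $4z/R$ symbols pass.

(ii) Put $q=4e^{-Tp_j}$. The claim is trivial unless $q\le1/2$. Symbol $j$ fails the test of Scheme A with probability at most $2^Re^{-Tp_jR/2}=q^{R/2}\le q$. In Scheme B, one of its prefixes fails with probability at most $Hq^{\gamma+2}\le q$. The total is at most $2q$.

(iii) The first assertion holds because each row has at most $\|p\|_0$ positive cells.

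Call $x$ *heavy* if $Tp_x\ge1$, and *light* otherwise. In any $r$ rows, the number of positive cells is at most $r$ times the number of heavy symbols, plus the number of clients who hold a light symbol and send a nonzero message. Each symbol's cell is watched by exactly $T$ clients per row. This upper bound is therefore a sum of independent Bernoulli variables, some of them constant, with mean $r\nu_T(p)$.

If $\nu_T(p)\le M/6$, then (10) shows that it exceeds $Mr$ with probability at most $2^{-Mr}$. This proves the claim for Scheme A. For Scheme B, we have $R\ge8+2u/3$, $H<2^\gamma$ and $u+1\le2^\gamma$. The overflow probability is at most
$$2^{-MR}+H2^{-MR'}\le2^{-8M}2^{-2u/3}+2^{-4M}2^{-\gamma}\le\frac{2^{-M}}{u+1}.$$
The only other case with $k\le M$ is $M=d$, where there is no overflow.

*Time.* The decoder tests only the children of alive nodes. By Lemma 8, there are at most $(M+4MH)2^\gamma$ of them, and each test takes $\mathrm{poly}(M,\log d)$ time. If $M=d$, it tests all $M$ symbols. ∎

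### Proof of Lemma 10

Write $T=T_M$. The preimage $A$ of a given cell contains each symbol independently with probability $1/(4M)$. The cell is negative with probability
$$\mathbb E(1-p(A))^T\le\mathbb Ee^{-Tp(A)}=\prod_x\Big(1-\frac{1-e^{-Tp_x}}{4M}\Big)\le e^{-\nu_T(p)/(8M)}\le e^{-2}.$$
By Markov's inequality, a row has at least $3M$ negative cells with probability at most $\frac43e^{-2}<\frac14$. The $2J$ rows are independent. ∎

### Proof of Lemma 11

Let $\hat Z_j$ maximize $\hat p-p_0$ on block $j$. Suppose that $\hat Z_j\ne Z_j$, and let $x\ge y$ be the values of $\hat p-p_0$ at $\hat Z_j$ and $Z_j$. The squared error on the block is then at least $x^2+(\alpha-y)^2\ge\alpha^2/2$.

Let $\varepsilon=\frac1m\sum_j\mathbb P(\hat Z_j\ne Z_j)$, and let $h_2$ be the binary entropy in nats. Fano's inequality and concavity give
$$\frac1m\sum_jI(Z_j;O)\ge(1-\varepsilon)\log D-h_2(\varepsilon).$$
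If $\varepsilon\le1/10$, the right side is at least $0.9\log D-0.33>\frac13\log D$. Hence $\varepsilon>1/10$, which proves the lemma. ∎

### Proof of Lemma 12

For a possible transcript $\tau$, let $A_i(\tau)$ be the set of samples consistent with the bits written by client $i$. The inputs that produce $\tau$ form the product set $\prod_iA_i(\tau)$. Thus
$$\mathbb P(Y=\tau\mid Z)=\prod_ip(A_i(\tau)).$$

*A reference distribution.* Let $V$ be a uniformly random subset of $[m]$, independent of $(Z,X^n)$. For a parameter $\eta\ge0$, set
$$\mu=p_0+2\alpha\sum_{j\notin V}\delta_{Z_j},\qquad w=\mu([d])+k\alpha\eta,\qquad Q(\tau)=\prod_i\frac{\mu(A_i(\tau))+\alpha\eta}{w}.$$
In both applications below, $w>0$.

The function $Q$ is a probability distribution. It is the law of the transcript when each client, independently, writes $b$ uniform bits with probability $k\alpha\eta/w$, and otherwise follows the protocol on a sample from $\mu/\mu([d])$. Moreover, $Q$ depends only on $(V,Z_{V^c})$. Independence of the $Z_j$ and the variational bound for mutual information give
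$$\frac12\sum_jI(Z_j;Y)\le I(Z_V;Y\mid V,Z_{V^c})\le\sum_{i=1}^n\mathbb E\log\frac{w\,p(A_i(Y))}{\mu(A_i(Y))+\alpha\eta}.\tag{12}$$

*One client.* Fix $i$, and condition on $Z$ and on the samples of all other clients. For $y\in\{0,1\}^b$, let $A_y$ be the set of values of $X_i$ for which client $i$ writes the string $y$. These $k$ sets, some possibly empty, partition $[d]$. The string $y$ determines the transcript, and $A_i(Y)=A_y$ when $X_i\in A_y$.

Under this conditioning, $X_i\sim p$, and $V$ is still uniform and independent of $X_i$. Put
$$K_y=|\{j:Z_j\in A_y\}|,\qquad K_y'=|\{j\notin V:Z_j\in A_y\}|.$$
Then $\sum_yK_y=m$ and $K'_y\sim\mathrm{Bin}(K_y,1/2)$. Since $\log w\le w-1$, the conditional expectation of the $i$-th term of (12) is at most
$$\sum_y\mathbb E_V\,\phi\big(p_0(A_y)+\alpha K_y,\ p_0(A_y)+\alpha(2K'_y+\eta)\big).\tag{13}$$

(a) Take $\eta=2m/(m+k)\le2$, so that $2K_y'+\eta\ge\eta(K_y'+1)$. We have $\mathbb E[2K'_y]=K_y$. Jensen's inequality and (11) give
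$$\mathbb E\,\phi(K_y,2K_y'+\eta)=\mathbb E\Big[K_y\log\frac{K_y}{2K_y'+\eta}\Big]+\eta\le K_y\log\frac2\eta+\eta .$$
Dropping $p_0(A_y)$ from both arguments can only increase (13). So (13) is at most
$$\alpha\Big(m\log(1+k/m)+\frac{2km}{m+k}\Big)\le3\alpha m\log(1+k/m),$$
where we used $x/(1+x)\le\log(1+x)$.

(b) Take $\eta=0$. Terms with $K_y=0$ vanish, and at most $\min(m,k)$ terms remain. In each of them, $p_0(A_y)\ge K_y/(4m)$ and $\mathbb E(K_y-2K_y')^2=K_y$. By $\phi(x,y)\le(x-y)^2/y$, each such term is at most $4m\alpha^2$.

Substituting these bounds into (12) proves both parts. ∎

### Proof of Lemma 13

The messages are independent given $(Z,U)$, so $I(Z;Y^n\mid U)\le\sum_iI(Z;Y_i\mid U)$.

For a nonempty set $A=A_{iy}$, put $\theta=m|A|/d'$. Let $K$ and $W$ count the indices $j$ with $Z_j\in A$ and $U_j\in A$, respectively. These counts are independent, with $\mathbb EK=\theta$, $\operatorname{Var}K\le\theta$ and $W\sim\mathrm{Bin}(m,\theta/m)$. The information $I(Z;Y_i\mid U)$ is the sum over $y$ of the terms
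$$\mathbb E\,\phi\big(p_0(A)+\alpha K,\ p_0(A)+\alpha\theta\big).$$

The event $W=0$ has probability at most $e^{-\theta}$, and on it $p_0(A)=0$. Jensen's inequality under the size-biased law of $K$ gives
$$\mathbb E[K\log(K/\theta)]\le\theta\log(\mathbb EK^2/\theta^2)\le\theta\log(1+1/\theta).$$
This event therefore contributes at most $\alpha e^{-\theta}\theta\log(1+1/\theta)\le\alpha f(\theta)$. The last step uses $\log(1+x)\le\min(x,\sqrt x)$ and $e^{-\theta}\le\min(1,1/\theta)$.

On the event $W\ge1$, we have $p_0(A)\ge W/(2m)\ge(W+1)/(4m)$. By (11), this event contributes at most
$$\alpha^2\operatorname{Var}(K)\;\mathbb E\frac{4m}{W+1}\le4m\alpha^2 .$$
Summing over the $N$ pairs $(i,y)$ proves the lemma. ∎
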